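\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal G}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{D}}

\title{The Debiased Inverse-Variance Weighted Estimator without Gaussian Summary Statistics: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The debiased inverse-variance weighted (dIVW) estimator of Ye, Shao and Kang is a standard tool for Mendelian randomization with many weak instruments. Its theory treats the summary statistics as independent and exactly normal. When standard errors are estimated, it also requires the number of variants $p$ to be small relative to the sample size $n$. We study the estimator as it is actually computed from marginal regressions, under fourth-moment conditions that allow rare variants and $p$ far larger than $n$. We prove a finite-sample normal approximation and show that a single strength condition is necessary and sufficient for consistency and for asymptotic normality with vanishing variance. The usual variance formula omits a term that can be of first order, and we supply it. The restriction $p/n\to0$ turns out to matter when the true standard deviations are used, and not when they are estimated. Finally, we show that choosing the screening threshold by the MR-EO algorithm can invalidate the standard normal limit, and we give a randomized choice that preserves this limit and attains the smallest variance over all thresholds.
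\end{abstract}

\section{Introduction}

\subsection{Motivation: The Gaussian Model for Summary Statistics}

Two-sample summary-data Mendelian randomization (MR) estimates the effect $\beta_0$ of an exposure $X$ on an outcome $Y$ from two association studies. For each of $p$ single nucleotide polymorphisms (SNPs), the first study reports the slope $\hat\gamma_j$ from regressing $X$ on that SNP, with its standard error (SE) $\hat\sigma_{Xj}$. The second reports the corresponding pair $(\hat\Gamma_j,\hat\sigma_{Yj})$ for $Y$. For a set $S$ of SNPs, the debiased inverse-variance weighted (dIVW) estimator of Ye, Shao and Kang \cite{YSK} is
\begin{equation}\label{divw}
\hat\beta_S=\frac{\sum_{j\in S}\hat\Gamma_j\hat\gamma_j\hat\sigma_{Yj}^{-2}}{\sum_{j\in S}(\hat\gamma_j^2-\hat\sigma_{Xj}^2)\hat\sigma_{Yj}^{-2}}.
\end{equation}
Usually $S=S_\lambda$ is the set of SNPs whose absolute z-score in a third study exceeds $\lambda\ge0$.

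The main result of \cite{YSK}, their Theorem 4.1, gives consistency and asymptotic normality of (\ref{divw}) for a nonrandom $\lambda$. Write $n_X$ for the size of the exposure study, $p_\lambda$ for the expected number of selected SNPs and $\kappa_\lambda$ for their average strength. The hypotheses are:
\begin{itemize}
\item[(H1)] all reported slopes are exactly normal and mutually independent;
\item[(H2)] the SEs equal the true standard deviations (SDs), or $p/n_X\to0$;
\item[(H3)] $\kappa_\lambda\sqrt{p_\lambda}/\max(1,\lambda^2)\to\infty$;
\item[(H4)] $p\to\infty$ and no single SNP dominates.
\end{itemize}
Hypothesis (H1) is an idealization. All slopes in one study are computed from the same phenotype vector, and they are correlated even when the SNPs are independent. Each correlation is tiny, but the variance of (\ref{divw}) adds up about $p^2$ of them. So it is not clear which conclusions hold for the statistics that studies report, or which of (H2)--(H4) are needed.

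\subsection{Prior Work and Our Contributions}

Most later theory keeps the Gaussian model, which is also the basis of the profile score method \cite{Zhao}. Examples are the penalized, modified and rerandomized IVW estimators \cite{Xu,Su,Ma}. For a rerandomized estimator in that model, Liu et al.\ \cite{Liu} obtain a sufficient strength condition without the factor $\lambda^2$, while keeping a no-dominance assumption. Tse \cite{Tse} treats dIVW with fixed $p$ and surveys the many-instrument theory, still with independent summary statistics. Wang, Zhang and Lin \cite{DEEM} allow linkage disequilibrium, but assume joint normality.

The closest MR analysis that starts from individual-level sampling is that of Yang, Lorincz-Comi and Zhu \cite{Yang}, who let $p$ exceed the sample size. They study an unweighted bias-corrected estimator without screening, with sub-Gaussian errors, common variants, and independent random effects of equal variance. Schur et al.\ \cite{Schur} remove the two-sample bias with cross-moments of individual-level data. Correlation among marginal slopes was noted in \cite{Zhao}, and Xue and Zhao \cite{Xue} account for it in LD score regression. In the one-sample problem, Mikusheva and Sun \cite{MS} showed that consistent inference requires the total strength to grow faster than the square root of the number of instruments. We know of no limit theorem for (\ref{divw}) with a growing number of SNPs that dispenses with (H1).

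This paper makes four contributions.
\begin{enumerate}
\item We remove (H1), (H2) and (H4), and replace (H3) by a weaker condition that is necessary and sufficient (Theorem \ref{main} and Corollary \ref{iff}). The result is a finite-sample bound, uniform over the SNP effects. It also gives a confidence set that needs no strength condition.
\item We show that the variance in \cite{YSK} needs an additional term, which can be estimated from the summary data and the two sample sizes.
\item We show that replacing the SEs by the true SDs increases the variance by a relative amount of order $p/n_X$ (Theorem \ref{known}). For regression output, the roles of the two alternatives in (H2) are thus reversed.
\item Asymptotic normality after choosing $\lambda$ by the MR-EO algorithm was left open in \cite{YSK}. We show that the standard normal limit can fail (Proposition \ref{eo}), and give a data-driven choice for which it holds (Theorem \ref{adapt}).
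\end{enumerate}

Section 2 fixes the setup and Section 3 records two exact properties of marginal regressions. Section 4 contains the main results. Section 5 compares them with published simulations, and Section 6 discusses their limits. All proofs are in the Supplementary Material at the end.

\section{Notation, Setup, and Assumptions}

We use the structural model of \cite{YSK}:
\begin{equation}\label{model}
X=\sum_{j=1}^p\gamma_jZ_j+\eta_XU+E_X,\qquad Y=\beta_0X+\eta_YU+E_Y.
\end{equation}
The nondegenerate SNPs $Z_1,\dots,Z_p$, the confounder $U$ and the errors $E_X,E_Y$ are mutually independent. The effects $\gamma_j$ are nonrandom. The exposure and outcome studies are independent i.i.d.\ samples of sizes $n_X$ and $n_Y$. The summary statistics are the least squares slopes and the usual SEs from simple regressions with an intercept. An estimator or test statistic that is undefined is set to $+\infty$.

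As in \cite{YSK}, the true SDs are given by
\[
\sigma_{Xj}^2=\frac{\var X-\gamma_j^2\var Z_j}{n_X\var Z_j},\qquad
\sigma_{Yj}^2=\frac{\var Y-\beta_0^2\gamma_j^2\var Z_j}{n_Y\var Z_j},
\]
and $w_j=\gamma_j^2/\sigma_{Yj}^2$, $v_j=\sigma_{Xj}^2/\sigma_{Yj}^2$. Their sample versions are $\hat w_j=\hat\gamma_j^2/\hat\sigma_{Yj}^2$ and $\hat v_j=\hat\sigma_{Xj}^2/\hat\sigma_{Yj}^2$. For a set $S$ of size $p_S$, put
\[
K_S=\sum_{j\in S}\frac{\gamma_j^2}{\sigma_{Xj}^2},\qquad \kappa_S=\frac{K_S}{p_S},\qquad N_S=K_S+p_S,\qquad \theta_S=\frac{K_S}{\sqrt{N_S}},
\]
with $\kappa_\emptyset=\theta_\emptyset=0$. Then $\theta_S\to\infty$ if and only if $\kappa_S\sqrt{p_S}\to\infty$. Kurtosis means the standardized fourth moment, and $L$ denotes the largest kurtosis among $Z_1,\dots,Z_p$.

\begin{assump}\label{A1}
For a constant $M>1$: $|\beta_0|\le M$; the ratios $n_X/n_Y$ and $\var X/\var Y$ lie in $[1/M,M]$; $X$ and $Y$ have kurtosis at most $M$; and no single SNP explains more than a fraction $1-1/M$ of $\var X$ or of $\var Y$.
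\end{assump}

The finite-sample bounds use only Assumption \ref{A1}. In limit statements all parameters may change with $n_X$ while $M$ stays fixed, and we add the following.

\begin{assump}\label{A2}
$L\log(2p)/n_X\to0$.
\end{assump}

A SNP in Hardy--Weinberg equilibrium with minor allele frequency $f$ has kurtosis $1/\{2f(1-f)\}$. Assumption \ref{A2} therefore asks that expected minor allele counts be large compared with $\log(2p)$. For common variants it permits any $p=e^{o(n_X)}$. It is close to the weakest condition under which the unscreened estimator exists. Indeed, if $p\to\infty$ and all SNPs have $f=\log p/(4n_X)\to0$, each is constant in the exposure sample with probability $p^{-1/2+o(1)}$, so some $\hat\gamma_j$ is undefined with probability tending to one.

\section{Properties of the Marginal Summary Statistics}

\begin{prop}\label{exact}
Assume (\ref{model}), $\var X<\infty$, $n_X\ge3$, and that each SNP takes finitely many values. Condition on SNPs $j$ and $k\ne j$ being nonconstant in the exposure sample.
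\begin{enumerate}
\item[(a)] The mean of $\hat\gamma_j^2-\hat\sigma_{Xj}^2$ is $\gamma_j^2$, even given the sampled values of $U$, $E_X$ and all other SNPs.
\item[(b)] $\cov(\hat\gamma_j,\hat\gamma_k)=\gamma_j\gamma_k/(n_X-1)$.
\end{enumerate}
\end{prop}

Both parts rest on the classical permutation variance of a correlation coefficient \cite{Pitman}. Part (b) shows that (H1) cannot hold exactly once two SNPs affect $X$. It is the source of the new variance term.

Part (a) explains why no condition on $p/n_X$ will be needed. The sample variance of $X$ moves all the $\hat\gamma_j^2$ together, but it moves all the $\hat\sigma_{Xj}^2$ in the same way, and the two effects cancel. Moreover, $\hat\gamma_j^2-\hat\sigma_{Xj}^2$ is only quadratic in the other SNPs. Together these facts imply that any weighted sum of these statistics has at most three times the variance it would have under independence, whatever the value of $p$ (Lemma \ref{orth}).

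\section{The Debiased IVW Estimator}

\subsection{Consistency and Asymptotic Normality}

Let $\nu=n_X^{-1}+n_Y^{-1}$ and $\hat d_j=\hat w_j-\hat v_j$. With all indices ranging over $S$, define
\begin{align*}
D_S&=\sum_j w_j,&A_S&=\sum_j(w_j+v_j),&B_S&=\sum_jv_j(w_j+2v_j)+\nu\sum_{j\ne k}w_jw_k,\\
\hat D_S&=\sum_j\hat d_j,&\hat A_S&=\sum_j\hat w_j,&\hat B_S&=\sum_j\hat v_j(\hat w_j+\hat v_j)+\nu\Big(\sum_{j\ne k}\hat d_j\hat d_k\Big)_+,
\end{align*}
and
\begin{equation}\label{V}
V_S=\frac{A_S+\beta_0^2B_S}{D_S^2},\qquad
\hat V_S=\frac{\hat A_S+\hat\beta_S^2\hat B_S}{\hat D_S^2},\qquad
T_S(\beta)=\sum_j\frac{\hat\Gamma_j\hat\gamma_j}{\hat\sigma_{Yj}^2}-\beta\hat D_S.
\end{equation}
For a random variable $R$, let $d_K(R)=\sup_t|P(R\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function.

\begin{thm}\label{main}
Assume (\ref{model}) and Assumption \ref{A1}. There are constants $c,C>0$, depending only on $M$, such that the following hold for every $p$ and every nonempty nonrandom $S$, with $\Delta=(L/n_X)^{1/4}+p_S\exp(-cn_X/L)$.
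\begin{enumerate}
\item[(a)] $d_K\{\hat V_S^{-1/2}(\hat\beta_S-\beta_0)\}\le C(\Delta+\theta_S^{-1/2})$. The same bound holds with $V_S$ in place of $\hat V_S$, and $c\le\theta_S^2V_S\le C$ whenever $\theta_S>0$.
\item[(b)] $d_K\{T_S(\beta_0)/(\hat A_S+\beta_0^2\hat B_S)^{1/2}\}\le C(\Delta+N_S^{-1/4})$.
\item[(c)] $P\{|\hat\beta_S-\beta_0|\ge c/(1+\theta_S)\}\ge c-C\Delta$.
\end{enumerate}
\end{thm}

The bounds are uniform in $S$, so they apply conditionally to any external selection rule.

\begin{cor}\label{iff}
Assume (\ref{model}) and Assumptions \ref{A1}--\ref{A2}. Let $S$ be any random set independent of the exposure and outcome samples. The following are equivalent:
\begin{enumerate}
\item[(i)] $\kappa_S\sqrt{p_S}\toP\infty$;
\item[(ii)] $\hat\beta_S-\beta_0\toP0$;
\item[(iii)] $\hat V_S\toP0$ and $\hat V_S^{-1/2}(\hat\beta_S-\beta_0)\toD N(0,1)$.
\end{enumerate}
\end{cor}

Three comments are in order.

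First, $p_S$ may stay bounded, one SNP may carry all the strength, and $p_S/n_X$ may diverge. If the SNPs jointly explain a fixed positive share of $\var X$, the unscreened estimator is consistent and asymptotically normal exactly when $p=o(n_X^2)$.

Second, setting $\nu=0$ in (\ref{V}) gives the variance $V_S^0$ of \cite{YSK} for the set $S$, and
\begin{equation}\label{corr}
V_S=V_S^0+\beta_0^2\Big(\frac1{n_X}+\frac1{n_Y}\Big)\Big(1-\frac{\sum_{j\in S}w_j^2}{D_S^2}\Big).
\end{equation}
Let $h_X^2$ and $h_Y^2$ be the shares of $\var X$ and $\var Y$ explained by the SNPs in $S$. If $n_X=n_Y$, $\kappa_S\to\infty$ and the largest share of a single SNP tends to zero, then
\[
V_S/V_S^0=1+\frac{2h_X^2h_Y^2}{h_X^2+h_Y^2}+o(1).
\]
The correction is small when either share is small. When both equal $1/2$, the uncorrected 95\% interval has limiting coverage $89.0\%$, even if (H2)--(H4) all hold.

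Third, by part (b), the Fieller-type set $\{\beta:T_S(\beta)^2\le1.96^2(\hat A_S+\beta^2\hat B_S)\}$ has limiting coverage 95\% whenever $N_S\to\infty$ and $\Delta\to0$. Since $N_S\ge p_S$, this needs no instrument strength at all when $p_S\to\infty$. It is a summary-data counterpart of the weak-instrument robust inference in \cite{MS}.

\subsection{The Strength Condition under Screening}

Condition (i) concerns the realized set, whereas (H3) concerns expectations. To compare them, let $S_\lambda=\{j:|\hat\gamma_j^*|>\lambda\sigma_{Xj}^*\}$, where stars refer to the selection study, and let $p_\lambda=Ep_{S_\lambda}$ and $\kappa_\lambda=EK_{S_\lambda}/p_\lambda$.

\begin{prop}\label{compare}
Suppose, as in \cite{YSK}, that the $\hat\gamma_j^*\sim N(\gamma_j,\sigma_{Xj}^{*2})$ are independent and the ratios $\sigma_{Xj}^*/\sigma_{Xj}$ are bounded. Then (H3) implies
\begin{equation}\label{weaker}
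\kappa_\lambda\sqrt{p_\lambda}\to\infty\quad\text{and}\quad\kappa_\lambda p_\lambda/\max(1,\lambda^2)\to\infty,
\end{equation}
and (\ref{weaker}) implies condition (i) for $S=S_\lambda$.
\end{prop}

In particular, the factor $\lambda^2$ in (H3) can be deleted whenever $p_\lambda\ge\max(1,\lambda^4)$.

\subsection{Standard Errors versus True Standard Deviations}

Let $S=\{1,\dots,p\}$ and $\kappa=\kappa_S$. Let $\tilde\beta$ be (\ref{divw}) with the true SDs in place of the SEs, and let $\mu_4$ be the kurtosis of $X$.

\begin{thm}\label{known}
Assume (\ref{model}) and Assumptions \ref{A1}--\ref{A2}, with $\beta_0\ne0$ fixed. Suppose that $L$ and the standardized eighth moment of $X$ are bounded, $\mu_4$ is bounded away from $1$, $\max_j\gamma_j^2\var Z_j/\var X\to0$, and $\kappa\min(p,n_X)^{1/2}\to\infty$. Then
\[
\tilde V^{-1/2}(\tilde\beta-\beta_0)\toD N(0,1),\qquad
\tilde V=V_S+\frac{\beta_0^2}{n_X}\Big(\frac{\mu_4-1}{\kappa^2}+\frac4\kappa\Big),
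\]
and $\tilde V/V_S-1$ is of exact order $p/n_X$.
\end{thm}

So the two estimators have the same first-order variance if and only if $p/n_X\to0$. Otherwise the feasible estimator is the better one, because true SDs cannot produce the cancellation in Proposition \ref{exact}(a).

\subsection{Choice of $\lambda$ in Screening}

Let $\hat V_\lambda^0(\beta)$ be $\hat V_{S_\lambda}$ with $\nu=0$ and with $\beta$ in place of $\hat\beta_{S_\lambda}$. The MR-EO algorithm of \cite{YSK} starts at $\lambda=\sqrt{2\log p}$. It proposes a minimizer of $\hat V_\lambda^0(\hat\beta)$ over $[0,\sqrt{2\log p}]$, where $\hat\beta$ is the current estimate. It moves there if this lowers $\hat V_\lambda^0(\hat\beta_{S_\lambda})$ and stops otherwise, making at most $t_{\max}$ moves. The next result shows that the resulting selection bias need not vanish, even in the Gaussian model.

\begin{prop}\label{eo}
Fix $t_{\max}\ge1$. There is a sequence of Gaussian models satisfying (H1), with known SDs and with (H3)--(H4) holding uniformly over $\lambda\in[0,\sqrt{2\log p}]$, in which the studentized MR-EO estimator converges in distribution to a law with negative mean (about $-0.25$).
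\end{prop}

In the example two thresholds have equal variance, and the tie is broken by noise that is correlated with the estimation error. The remedy is to break near-ties with external noise, in the spirit of randomized selection in MR \cite{Ma} and of inference through algorithmic stability \cite{ZJ}.

Rank the SNPs by absolute z-score in an independent selection study, and let $S(k)$ consist of the top $k$. Every nonempty $S_\lambda$ is of this form. Given $\eta\in(0,1)$, proceed as follows.
\begin{enumerate}
\item For $l=0,\dots,J$, where $J=\lceil\log p/\log(1+\eta)\rceil$, let $S_l=S(\min\{p,\lfloor(1+\eta)^l\rfloor\})$.
\item Let $\hat\pi_l=\hat V_{S_l}^{-1/2}$ if $\hat D_{S_l}>0$, and $\hat\pi_l=0$ otherwise.
\item Draw independent standard exponential variables $\mathcal E_l$, and let $\hat S$ be the set $S_l$ that maximizes $\hat\pi_l\exp(\eta\mathcal E_l)$.
\end{enumerate}

\begin{thm}\label{adapt}
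Assume (\ref{model}) and Assumption \ref{A1}, and let $\theta_*=\max_k\theta_{S(k)}$. Suppose that $p\to\infty$, $\eta\log\log p\to0$ and
\[
\eta^{-2}(\log p)\{(L/n_X)^{1/2}+\theta_*^{-1}\}\toP0 .
\]
Then $\hat\beta_{\hat S}$ is consistent and $\hat V_{\hat S}^{-1/2}(\hat\beta_{\hat S}-\beta_0)\toD N(0,1)$. If also $\max_j\gamma_j^2\var Z_j/\var X\to0$, then $V_{\hat S}/\min_kV_{S(k)}\toP1$.
\end{thm}

With $\eta=(\log p)^{-1/2}$, it suffices that $\theta_*$ and $(n_X/L)^{1/2}$ grow faster than $\log^2p$. Only one threshold has to be strong, and it need not be known. By contrast, MR-EO presumes (H3) at every threshold in its range.

\section{Comparison with Published Simulations}

Cases 4--7 of \cite{YSK} simulate individual-level data from (\ref{model}) with $\beta_0=0.4$, $p=2000$ and $n_X=n_Y$. Their Tables 3 and S3 report the coverage of the uncorrected 95\% interval for the unscreened estimator, computed with SEs and with true SDs. Table \ref{tab} compares these figures with the values predicted by (\ref{corr}) and Theorem \ref{known}. We ran no new simulations. We used the reported $\kappa$, took the reported average SE as $(V_S^0)^{1/2}$, set $\mu_4=3$, and neglected $\sum w_j^2/D_S^2$.

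\begin{table}[ht]
\centering
\caption{Coverage in percent. The reported values have Monte Carlo SE of about $0.2$.}\label{tab}
\begin{tabular}{ccccccc}\hline
&&&\multicolumn{2}{c}{With SEs}&\multicolumn{2}{c}{With true SDs}\\
Case&$p/n_X$&$\kappa$&predicted&reported&predicted&reported\\\hline
4&0.20&0.50&95.0&95.0&94.6&94.6\\
5&0.20&0.93&94.9&94.7&94.4&94.1\\
6&0.04&4.67&94.7&94.8&94.6&94.7\\
7&0.20&0.96&94.8&94.5&94.4&94.0\\\hline
\end{tabular}
\end{table}

The effects are small in these designs. Still, true SDs give lower coverage in every case, and the size of the drop is close to the predicted one.

\section{Summary and Discussion}

For regression output from model (\ref{model}), under Assumptions \ref{A1}--\ref{A2}, the dIVW estimator is consistent and asymptotically normal exactly when $\kappa_S\sqrt{p_S}$ diverges. For practice, the results support using the reported SEs, adding the term in (\ref{corr}) to the variance, and randomizing a threshold that is tuned on the estimation samples.

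We do not claim that the exponents in Theorem \ref{main} are optimal. Necessity in Corollary \ref{iff} refers to the dIVW estimator on the set $S$, not to all estimators. Proposition \ref{eo} uses a tie and does not imply that MR-EO fails in typical designs. The proofs rely on independent SNPs, additive effects, valid instruments and nonoverlapping samples. They do not cover linkage disequilibrium, pleiotropy or logistic regression output.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material: Proofs\end{center}

\section{Notation and Preliminary Lemmas}

Constants $c,C>0$ depend only on $M$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_q$ are the Euclidean, Frobenius, operator and $L^q$ norms. Put $n=n_X$, $n'=n_Y$, $m=p_S$ and $\epsilon=(L/n)^{1/2}\ge n^{-1/2}$. We drop the subscript $S$, and sums over $j$ run over $S$. We may assume that $\epsilon$ is smaller than any given constant, since otherwise Theorem \ref{main} is trivial.

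The studentized statistics are invariant under shifts and positive rescalings of $Z_j$, $X$ and $Y$. We therefore give all these variables mean zero and variance one. This changes $\beta_0$ and $\hat\beta$ by a common factor that is bounded above and below. Let $\Gamma_j=\beta_0\gamma_j$, $\tau_j=1-\gamma_j^2$, $\tau_j'=1-\Gamma_j^2$ and $\omega_j=1/\tau_j'\in[1,M]$. Then
\begin{equation}\label{orders}
w_j=n'\omega_j\gamma_j^2,\quad v_j=\frac{n'}n\omega_j\tau_j\asymp1,\quad D\asymp K\asymp n\sum_j\gamma_j^2\le n,\quad \Omega:=A+\beta_0^2B\asymp N.
\end{equation}
The last relation uses $\nu D^2\le CK$. In particular $V\asymp\theta^{-2}$.

In the exposure sample, let $z_j,x\in\mathbb R^n$ be the vectors of values of $Z_j$ and $X$, and write
\[
e_j=x-\gamma_jz_j=\varepsilon+\sum_{k\le p,\,k\ne j}\gamma_kz_k,
\]
where $\varepsilon$ is the nongenetic part. The vector $e_j$ is independent of $z_j$. Its entries are i.i.d.\ and centered, with variance $\tau_j$ and, by Jensen's inequality, fourth moment at most $M$. Let $\Pi_0$ and $\Pi_j$ project onto the orthogonal complements of $\{\mathbf 1\}$ and $\{\mathbf 1,z_j\}$. Define
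\begin{gather*}
s_j=\frac{\|\Pi_0z_j\|^2}n,\qquad t_j=\frac{z_j^T\Pi_0e_j}n,\qquad r_j=\frac{\|\Pi_je_j\|^2}{n-2},\qquad I_j=1\{s_j\ge1/2\},\qquad W_{ij}=z_{ij}e_{ij},\\
u_j=\frac{I_jt_j}{s_j},\qquad Q_j=u_j^2-\frac{I_jr_j}{ns_j},\qquad
\bar u_j=\frac1n\sum_iW_{ij},\qquad\bar Q_j=\frac1{n^2}\sum_{i\ne l}W_{ij}W_{lj},
\end{gather*}
where $I_j/s_j=0$ if $I_j=0$. When $I_j=1$, we have $\hat\gamma_j=\gamma_j+u_j$ and $\hat\sigma_{Xj}^2=r_j/(ns_j)$. Primes denote the same objects in the outcome sample, with $Y$, $\Gamma_j$ and $n'$ in place of $X$, $\gamma_j$ and $n$. Every bound for one sample holds for the other.

If a vector $e$ has i.i.d.\ centered entries with fourth moment at most $\mu$, then
\begin{equation}\label{mom}
E(a^Te)^4\le3\mu\|a\|^4,\qquad\var(e^THe)\le2\mu\|H\|_F^2
\end{equation}
for fixed $a$ and symmetric $H$. Applying this to $z_j$, and to $e_j$ given $z_j$, yields
\begin{equation}\label{basic}
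\|s_j-1\|_2\le C\epsilon,\qquad\|r_j-\tau_j\|_2\le Cn^{-1/2},\qquad\|t_j\|_4\le Cn^{-1/2}.
\end{equation}

Let $\mathbb E_j$ denote integration over $z_j$ with $\varepsilon$ and the other SNPs fixed. Call $F\in L^2$ \emph{$j$-admissible} if $\mathbb E_jF=0$ and $F=f(z_j,e_j)$, where $f(z,\cdot)$ is a polynomial of degree at most two for each $z$. The $j$-admissible variables form a vector space.

\begin{lemma}\label{orth}
If $F_j$ is $j$-admissible for each $j$, then $E(\sum_jF_j)^2\le3\sum_jEF_j^2$.
\end{lemma}

\begin{proof}
Use the Hoeffding decomposition \cite{ES}: $F_j=\sum_{\mathcal J\subset\{1,\dots,p\}}F_{j,\mathcal J}$, where
\[
F_{j,\mathcal J}=\prod_{k\in\mathcal J}(1-\mathbb E_k)\prod_{k\notin\mathcal J}\mathbb E_k\,F_j .
\]
Components with different index sets are orthogonal. If $j\notin\mathcal J$, then $F_{j,\mathcal J}=0$ because $\mathbb E_jF_j=0$. Since $e_j$ is additive in the other SNPs and $f$ is quadratic, every mixed difference of $F_j$ in three SNPs other than $j$ vanishes. Hence $F_{j,\mathcal J}=0$ also when $|\mathcal J|>3$. By the Cauchy--Schwarz inequality,
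\[
E\Big(\sum_jF_j\Big)^2=\sum_{|\mathcal J|\le3}E\Big(\sum_{j\in\mathcal J\cap S}F_{j,\mathcal J}\Big)^2\le3\sum_j\sum_{\mathcal J}EF_{j,\mathcal J}^2=3\sum_jEF_j^2.\qedhere
\]
\end{proof}

We often apply Lemma \ref{orth} to one sample conditionally on the other, so that the coefficients may depend on the other sample.

\begin{lemma}\label{single}
The variables $u_j,\bar u_j,t_j,Q_j,\bar Q_j$ are $j$-admissible, and
\[
\|\bar u_j\|_2\le n^{-1/2},\quad\|\bar Q_j\|_2\le\frac Cn,\quad\|t_j-\bar u_j\|_2\le\frac1n,\quad
\|u_j-\bar u_j\|_2\le\frac{C\epsilon}{\sqrt n},\quad\|Q_j-\bar Q_j\|_2\le\frac{C\epsilon}n.
\]
\end{lemma}

\begin{proof}
Drop $j$. The first two bounds are direct. The third holds because $t-\bar u=-\bar z\bar e$ is a product of two independent sample means. Clearly $\mathbb E_j$ annihilates $\bar u$, $t$ and $\bar Q$.

Put $a=I\Pi_0z/(ns)$ and $\bar a=z/n$, so that $\|a\|^2=I/(ns)\le2/n$. Then $u=a^Te$, $\bar u=\bar a^Te$, $Q=e^THe$ and $\bar Q=e^T\bar He$, where
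\[
H=aa^T-\frac{\|a\|^2\Pi_0-aa^T}{n-2},\qquad\bar H=\bar a\bar a^T-\diag(\bar a_i^2).
\]
Permuting the entries of $z$ preserves its law and leaves $s$ unchanged. Averaged over all permutations, $a$ becomes $0$ and $aa^T$ becomes $\|a\|^2\Pi_0/(n-1)$, so $H$ becomes $0$. Thus $\mathbb E_ju=\mathbb E_jQ=0$.

Considering $s\ge1/2$ and $s<1/2$ separately gives
\[
n\|a-\bar a\|^2=s(I/s-1)^2+\bar z^2\le\min\{2(s-1)^2,|s-1|\}+\bar z^2.
\]
By (\ref{mom}) and (\ref{basic}), $E\|a-\bar a\|^2\le C\epsilon^2/n$ and $E\|a-\bar a\|^4\le C\epsilon^2/n^2$. The first of these gives the bound on $u-\bar u$. Both $H$ and $\bar H$ have trace zero, so $E(Q-\bar Q)^2\le CE\|H-\bar H\|_F^2$ by (\ref{mom}). Finally,
\[
\|H-\bar H\|_F\le2\|a\|\|a-\bar a\|+\|a-\bar a\|^2+\frac{\|a\|^2}{\sqrt{n-2}}+\Big(\sum_i\bar a_i^4\Big)^{1/2}.
\]
Each term has $L^2$ norm at most $C\epsilon/n$; for the last, use $E\sum_i\bar a_i^4\le L/n^3$.
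\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
For (a), repeat the permutation argument above with $I=1\{s>0\}$. For (b), let $\rho$ be the sample correlation of $z_j$ and $z_k$. Then
\[
E\{(\hat\gamma_j-\gamma_j)(\hat\gamma_k-\gamma_k)\mid z_j,z_k\}=\gamma_j\gamma_k\rho^2+(1-\gamma_j^2-\gamma_k^2)\frac{\rho}{n\sqrt{s_js_k}}.
\]
Over permutations of $z_j$, $\rho$ averages to $0$ and $\rho^2$ averages to $1/(n-1)$. Both slopes are conditionally unbiased by the same argument, and (b) follows.
\end{proof}

Let $y$ be the vector of outcomes and $\delta=\|\Pi_0'y\|^2/(n'-2)-1$. By (\ref{mom}), $\|\delta\|_2\le Cn^{-1/2}$. Define
\[
\G=\{|\delta|\le1/(2M)\}\cap\bigcap_{j\in S}\{s_j\ge1/2,\ s_j'\ge1/2,\ r_j'\ge\tau_j'/2\}.
\]

\begin{lemma}\label{good}
$P(\G^c)\le C/n+Cm\exp(-cn/L)$. Moreover, $\delta_j:=r_j'-\tau_j'-\delta$ satisfies $\|\delta_j\|_2\le C(\epsilon|\gamma_j|+1/n)$.
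\end{lemma}

\begin{proof}
Chebyshev's inequality handles $\delta$. The vectors $\xi_i=(1,z_{ij},e_{ij}/\sqrt{\tau_j})^T$ satisfy $E\xi_i\xi_i^T=\mathrm{Id}$ and $R:=4E\|\xi_i\|^4\le CL$. The truncated matrices $\xi_i\xi_i^T1\{\|\xi_i\|^2\le R\}$ have mean at least $\frac34\mathrm{Id}$. Their entries are bounded by $R$ and have variance at most $R$. By Bernstein's inequality, all nine entries of their average are within $1/12$ of their means, except with probability $18\exp(-cn/L)$. In that case $n^{-1}\sum_i\xi_i\xi_i^T\succeq\frac12\mathrm{Id}$, which implies $s_j\ge1/2$ and $r_j\ge\tau_j/2$. A union bound over $j$ and the two samples proves the first claim.

Expanding $y=\Gamma_jz_j'+e_j'$ gives
\[
-(n'-2)\delta_j=\|(\Pi_0'-\Pi_j')e_j'\|^2+2n'\Gamma_jt_j'+\Gamma_j^2\{n'(s_j'-1)+2\}.
\]
The projection $\Pi_0'-\Pi_j'$ has rank at most one and is independent of $e_j'$. Now apply (\ref{mom}) and (\ref{basic}).
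\end{proof}

\section{Proof of Theorem \ref{main} and Corollary \ref{iff}}

We have $\hat\beta-\beta_0=T/\hat D$ with $T=T_S(\beta_0)$. Lemma \ref{lin} replaces $T$ by a polynomial statistic, Lemma \ref{den} treats the denominator and the variance estimator, and Lemmas \ref{clt}--\ref{apply} give the normal approximation.

Let $\phi_j(r)=1/\max(r,\tau_j'/2)$, which is bounded by $C$ and $C$-Lipschitz, and let $\hat\omega_j=s_j'\phi_j(r_j')$. On $\G$,
\begin{gather}
T=n'\sum_j\{\phi_j(r_j')t_j'\hat\gamma_j-\beta_0\hat\omega_j(\gamma_ju_j+Q_j)\},\qquad\hat\gamma_j=\gamma_j+u_j,\label{T}\\
\hat d_j=n'\hat\omega_j(\gamma_j^2+2\gamma_ju_j+Q_j),\qquad\hat v_j=\frac{n'}n\hat\omega_j\frac{I_jr_j}{s_j},\qquad\hat w_j=\hat d_j+\hat v_j.\label{dv}
\end{gather}
In all moment bounds we take (\ref{T})--(\ref{dv}) as definitions on the whole sample space. By (\ref{basic}) and Lemma \ref{single},
\begin{equation}\label{om}
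\|\hat\omega_j-\omega_j\|_2\le C\epsilon,\qquad E\sum_j\hat\gamma_j^2\le CN/n.
\end{equation}
Define
\[
\bar T=n'\sum_j\omega_j\{\bar u_j'(\gamma_j+\bar u_j)-\beta_0(\gamma_j\bar u_j+\bar Q_j)\}.
\]

\begin{lemma}\label{lin}
$E(|T-\bar T|1_\G)\le C\epsilon\sqrt N$.
\end{lemma}

\begin{proof}
Let $\chi_j=t_j'\{\phi_j(r_j')-\phi_j(\tau_j'+\delta)\}$, so that $|\chi_j|\le C|t_j'|\min(1,|\delta_j|)$. On $\G$ we have $|\delta|\omega_j\le1/2$, and so $\phi_j(\tau_j'+\delta)=\sum_{k\ge0}(-\delta)^k\omega_j^{k+1}$. Hence $(T-\bar T)/n'=R_1+\dots+R_5$ on $\G$, where
\begin{gather*}
R_1=\sum_j\omega_j\{(t_j'-\bar u_j')\hat\gamma_j+\bar u_j'(u_j-\bar u_j)\},\qquad
R_2=\sum_{k\ge1}(-\delta)^k\sum_j\omega_j^{k+1}t_j'\hat\gamma_j,\\
R_3=\sum_j\chi_j\gamma_j,\qquad R_4=\sum_j\chi_ju_j,\qquad
R_5=-\beta_0\sum_j\{\hat\omega_j(\gamma_ju_j+Q_j)-\omega_j(\gamma_j\bar u_j+\bar Q_j)\}.
\end{gather*}
We show that each term has $L^1$ norm at most $C\epsilon\sqrt N/n$ on $\G$.

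Condition on the exposure sample and apply Lemmas \ref{orth} and \ref{single} to the outcome sample. With (\ref{om}), this gives
\[
ER_1^2\le C\Big(\frac N{n^3}+\frac{m\epsilon^2}{n^2}\Big)\le\frac{C\epsilon^2N}{n^2},\qquad
\Big\|\sum_j\omega_j^{k+1}t_j'\hat\gamma_j\Big\|_2\le CM^k\frac{\sqrt N}n.
\]
Therefore $E(|R_2|1_\G)\le C\|\delta\|_2\sum_{k\ge1}(2M)^{1-k}M^k\sqrt N/n\le C\epsilon\sqrt N/n$.

By (\ref{basic}), Lemma \ref{good}, $\sum_j|\gamma_j|\le\sqrt m$ and $K\le Cn$,
\[
E|R_3|\le\frac C{\sqrt n}\sum_j|\gamma_j|\Big(\epsilon|\gamma_j|+\frac1n\Big)\le\frac C{\sqrt n}\cdot\frac{\epsilon K+\sqrt m}n\le\frac{C\epsilon\sqrt N}n.
\]

For $R_4$ and $R_5$, condition on the outcome sample and apply Lemma \ref{orth} to the exposure sample. We have $E\chi_j^2\le C\|t_j'\|_4^2\|\delta_j\|_2$ and $\sum_j|\gamma_j|\le C(mK/n)^{1/2}\le CN/\sqrt n$. Thus
\[
ER_4^2\le\frac C{n^2}\sum_j\Big(\epsilon|\gamma_j|+\frac1n\Big)\le\frac{C\epsilon^2N}{n^2}.
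\]
Lemma \ref{single}, (\ref{om}) and independence of the samples give $ER_5^2\le C\epsilon^2\sum_j(\gamma_j^2/n+n^{-2})\le C\epsilon^2N/n^2$.
\end{proof}

\begin{lemma}\label{den}
$\|\hat D-D\|_2\le C(\epsilon K+\sqrt N)$, $\|\hat v_j-v_j\|_2\le C\epsilon$, and
$E|\hat A-A|+E|\hat B-B|\le C(\epsilon N+\sqrt N)$.
\end{lemma}

\begin{proof}
Write $\hat d_j-w_j=n'(\hat\omega_j-\omega_j)\gamma_j^2+n'\hat\omega_j(2\gamma_ju_j+Q_j)$. Use the triangle inequality on the first part, and Lemma \ref{orth} given the outcome sample on the second. For any constants $a_j$, this yields
\begin{equation}\label{dsum}
\Big\|\sum_ja_j(\hat d_j-w_j)\Big\|_2\le C\epsilon\sum_j|a_j|w_j+C\Big\{\sum_ja_j^2(w_j+1)\Big\}^{1/2}.
\end{equation}
This proves the first claim. It also gives $\|\hat d_j-w_j\|_2\le C(\epsilon w_j+\sqrt{w_j+1})$. Hence $\|\hat d_j\|_2\le C(w_j+1)$ and, as $w_j\le Cn$, also $\|\hat d_j-w_j\|_2\le C\epsilon n$.

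Since $|I_j/s_j-1|\le2|s_j-1|$, (\ref{basic}) gives $\|I_jr_j/s_j-\tau_j\|_2\le C\epsilon$. With (\ref{om}) and independence of the samples, this proves the second claim. The bound for $\hat A=\hat D+\sum_j\hat v_j$ follows.

The error in the first sum of $\hat B$ equals
\[
\sum_jv_j(\hat d_j-w_j)+\sum_j(\hat v_j-v_j)\hat d_j+2\sum_j(\hat v_j^2-v_j^2).
\]
Its $L^1$ norm is at most $C(\epsilon N+\sqrt N)$, by (\ref{dsum}) and the Cauchy--Schwarz inequality. Taking the positive part cannot increase the error in the second sum. That error therefore has $L^1$ norm at most
\[
\nu E|\hat D^2-D^2|+\nu\sum_jE|\hat d_j^2-w_j^2|\le\frac Cn(\epsilon K+\sqrt N)(K+\sqrt N)+C\epsilon\sum_j(w_j+1).
\]
Since $K\le Cn$, this is at most $C(\epsilon N+\sqrt N)$.
\end{proof}

The next lemma is a quantitative central limit theorem of the type in \cite{deJong}, proved by Stein's method.

\begin{lemma}\label{clt}
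Let $\xi_1,\dots,\xi_k$ be independent centered vectors in $\mathbb R^d$ with $E(a^T\xi_i)^2\le C\|a\|^2$ and $E(a^T\xi_i)^4\le CL\|a\|^4$ for all $a$, where $1\le L\le k$. Let
\[
F=\sum_ia_i^T\xi_i+\sum_{i<l}\xi_i^TH_{il}\xi_l,\qquad\sigma^2=\var F.
\]
Suppose that for some $N\ge1$ we have $d\le CN$, $\|a_i\|^2\le CN/k$, $\|H_{il}\|_{\rm op}\le C/k$ and $\sigma^2\ge cN$. Then
\[
d_K(F/\sigma)\le C\{(L/k)^{1/2}+N^{-1/2}\}^{1/2},\qquad E|F|^3\le CN^{3/2}.
\]
\end{lemma}

\begin{proof}
Put $H_{li}=H_{il}^T$, $\Sigma_i=\cov(\xi_i)$, $\zeta_i=\sum_{l\ne i}H_{il}\xi_l$, $b_i=a_i+\zeta_i/2$ and $g_i=a_i+\zeta_i$. Then $F=\sum_ib_i^T\xi_i$, and $b_i$, $g_i$ and $F_i=F-g_i^T\xi_i$ are jointly independent of $\xi_i$.

We have $\|\cov(\zeta_i)\|_{\rm op}\le C/k$ and $E\|\xi_l\|^4\le CLd^2$. For symmetric $\Sigma$ with $\|\Sigma\|_{\rm op}\le C$, separating diagonal from off-diagonal terms gives
\[
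\var(\zeta_i^T\Sigma\zeta_i)\le C(Ld^2/k^3+d/k^2),\qquad\var(a_i^T\Sigma\zeta_i)\le CN/k^2.
\]
Taking $\Sigma=\mathrm{Id}$ shows that $E\|b_i\|^4+E\|g_i\|^4\le C(N/k)^2$. Taking $\Sigma=\Sigma_i$ and adding standard deviations shows that $G=\sum_ib_i^T\Sigma_ig_i$ satisfies
\begin{equation}\label{G}
(\var G)^{1/2}\le CN\{(L/k)^{1/2}+N^{-1/2}\},\qquad\|G\|_2\le CN.
\end{equation}

Let $f'$ be $\ell$-Lipschitz. In $EFf(F)=\sum_iE\{b_i^T\xi_i\,f(F_i+g_i^T\xi_i)\}$, expand $f$ about $F_i$ and integrate the terms of order zero and one over $\xi_i$. Then replace $f'(F_i)$ by $f'(F)$. This gives
\begin{align}
|EFf(F)-EGf'(F)|&\le\ell\sum_iE\big\{|b_i^T\xi_i|(g_i^T\xi_i)^2+|b_i^T\Sigma_ig_i||g_i^T\xi_i|\big\}\notag\\
&\le C\ell\sqrt L\sum_iE\|b_i\|\|g_i\|^2\le C\ell(L/k)^{1/2}N^{3/2}.\label{stein}
\end{align}
The choice $f(x)=x$ shows that $EG=\sigma^2$. The choice $f(x)=x|x|$ gives $E|F|^3\le2\sigma\|G\|_2+CN^{3/2}\le CN^{3/2}$.

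For a 1-Lipschitz test function, the solution $f_0$ of the normal Stein equation has $|f_0'|\le1$, and $f_0'$ is 2-Lipschitz \cite[Lemma 2.4]{CGS}. Apply (\ref{stein}) to $f(x)=f_0(x/\sigma)$ and use (\ref{G}). This bounds the Wasserstein distance from $F/\sigma$ to $N(0,1)$ by $C\{(L/k)^{1/2}+N^{-1/2}\}$. Finally, $d_K$ is at most twice the square root of that distance \cite[Theorem 3.3]{CGS}.
\end{proof}

\begin{lemma}\label{apply}
$|\var\bar T/\Omega-1|\le C/n$, and Lemma \ref{clt} applies to $F=\bar T$ with $k=n+n'$ and $N=N_S$.
\end{lemma}

\begin{proof}
Take the $\xi_i$ to be the rows $(W_{ij})_{j\in S}$ and $(W_{ij}')_{j\in S}$ of the two samples. By independence of the SNPs, an exposure row has covariance $\Sigma$ with $\Sigma_{jj}=\tau_j$ and $\Sigma_{jl}=\gamma_j\gamma_l$ for $j\ne l$. Hence $\|\Sigma\|_{\rm op}\le2$. An outcome row has the analogous covariance $\Sigma'$.

For fourth moments, extend $a$ by zeros outside $S$ and let $\mathcal J$ be a uniformly random subset of $\{1,\dots,p\}$. Then
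\[
\sum_ja_jW_{ij}=\varepsilon_i\sum_ja_jz_{ij}+4E_{\mathcal J}\Big\{\sum_{j\in\mathcal J}a_jz_{ij}\sum_{l\notin\mathcal J}\gamma_lz_{il}\Big\}.
\]
In each product the two factors are independent. One has fourth moment at most $3L\|a\|^4$. The other is a conditional expectation of $x_i$, so its fourth moment is at most $M$. This verifies the moment conditions.

Let $\Lambda=\diag(\omega_j)_{j\in S}$ and $\gamma=(\gamma_j)_{j\in S}$. The linear coefficients of $\bar T$ are $\Lambda\gamma$ and $-\beta_0(n'/n)\Lambda\gamma$, with squared norm at most $CK/n$. The nonzero bilinear coefficients are $\Lambda/n$ and $-2\beta_0n'\Lambda/n^2$, with operator norm at most $C/n$. The four parts of $\bar T$ are orthogonal, so
\[
\frac{\var\bar T}{n'^2}=\frac{\gamma^T\Lambda\Sigma'\Lambda\gamma}{n'}+\frac{\tr(\Lambda\Sigma'\Lambda\Sigma)}{nn'}+\beta_0^2\frac{\gamma^T\Lambda\Sigma\Lambda\gamma}n+2\beta_0^2\frac{n-1}{n^3}\tr(\Lambda\Sigma\Lambda\Sigma).
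\]
Substituting the entries gives
\[
\var\bar T=\Omega-\frac{2\beta_0^2}n\sum_jv_j^2+\beta_0^2\Big\{\frac1{nn'}+\frac{2(n-1)}{n^3}\Big\}\sum_{j\ne l}w_jw_l.
\]
Both corrections are at most $C\Omega/n$ in absolute value, and $\Omega\asymp N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use an elementary fact. If $R'=(1+a)R+b$, with random $a,b$ satisfying $|a|,|b|\le h\le1/2$ outside an event of probability $q$, then $d_K(R')\le d_K(R)+Ch+q$.

(b) Let $h=(\epsilon+N^{-1/2})^{1/2}$, which we may assume to be small. By Lemmas \ref{lin}--\ref{den} and Markov's inequality, the event $\G$ and the inequalities
\begin{equation}\label{events}
|T-\bar T|\le h\sqrt N,\qquad|\hat A-A|+|\hat B-B|\le hN
\end{equation}
all hold, except with probability $P(\G^c)+Ch$. Lemmas \ref{clt}--\ref{apply} give $d_K(\bar T/\sqrt\Omega)\le Ch$. The fact above and Lemma \ref{good} now prove (b).

(a) Let $h=(\epsilon+\theta^{-1})^{1/2}$, again assumed small. Since $\theta\le\sqrt N$, the bounds in the proof of (b) remain valid with this $h$. Except with further probability $Ch$, we also have $|\hat D/D-1|\le h$ and $|\bar T|\le\sqrt N/h$. Then $|\hat\beta-\beta_0|\le C/(h\theta)\le Ch$. Together with (\ref{events}) and $B\le CN$, this gives $|(\hat A+\hat\beta^2\hat B)/\Omega-1|\le Ch$. The two statistics in (a) then equal $T/(\hat A+\hat\beta^2\hat B)^{1/2}$ and $(D/\hat D)T/\sqrt\Omega$, and the fact above applies to both. The order of $V$ follows from (\ref{orders}).

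(c) Let $\sigma^2=\var\bar T\asymp N$. By H\"older's inequality,
\[
\tfrac34\sigma^2\le(E|\bar T|^3)^{2/3}P(|\bar T|\ge\sigma/2)^{1/3}.
\]
Lemma \ref{clt} therefore gives $P(|\bar T|\ge\sigma/2)\ge c_1$ for some $c_1>0$ depending only on $M$. By Lemma \ref{lin}, $|T-\bar T|\le\sigma/4$ on $\G$, except with probability $C\epsilon$. By Lemma \ref{den}, there is a constant $C_1$ with $P\{|\hat D|>C_1(K+\sqrt N)\}\le c_1/2$. So, with probability at least $c_1/2-C\Delta$,
\[
|\hat\beta-\beta_0|\ge\frac{\sigma}{4C_1(K+\sqrt N)}\ge\frac c{1+\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
Assumption \ref{A2} gives $\Delta\to0$ uniformly in $S$. Condition on $S$. Under (i), Theorem \ref{main}(a) gives the normal limit and $V_S\toP0$, and its proof gives $\hat V_S/V_S\toP1$. So (i) implies (iii), which clearly implies (ii). If (i) fails, there is $R<\infty$ such that $P(\theta_S\le R)$ stays bounded away from zero along a subsequence. Theorem \ref{main}(c), with the convention $\hat\beta_\emptyset=+\infty$, then contradicts (ii).
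\end{proof}

\section{Proof of Proposition \ref{compare}}

Let $q_j=P(j\in S_\lambda)$, $\mu_j=\gamma_j^2/\sigma_{Xj}^2$ and $a_j=|\gamma_j|/\sigma_{Xj}^*$, so that $\mu_j\le Ca_j^2$. Here $C$ also depends on the bound for $\sigma_{Xj}^*/\sigma_{Xj}$. If $p_\lambda<1/2$, then every $q_j<1/2$. This forces every $a_j<\lambda$, and so $\kappa_\lambda\le C\lambda^2$. Hence (H3) implies that $p_\lambda\ge1/2$ eventually, and (\ref{weaker}) follows.

Next, as in the proof of Lemma 2 of \cite{YSK}, we use the normal tail and treat $a_j\le2\lambda$ and $a_j>2\lambda$ separately. This gives $\mu_j(1-q_j)\le Ca_j^2\Phi(\lambda-a_j)\le C\max(1,\lambda^2)$. Therefore
\[
\var K_{S_\lambda}=\sum_{j=1}^p\mu_j^2q_j(1-q_j)\le C\max(1,\lambda^2)\kappa_\lambda p_\lambda.
\]
Under (\ref{weaker}), $K_{S_\lambda}/(\kappa_\lambda p_\lambda)\toP1$. Also $p_{S_\lambda}=O_P(p_\lambda)$, so $K_{S_\lambda}/\sqrt{p_{S_\lambda}}\toP\infty$. \qed

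\section{Proof of Theorem \ref{known}}

Constants here may also depend on $\beta_0$ and on the additional bounds in the theorem. Now $\epsilon\asymp n^{-1/2}$ and $P(\G)\to1$. Let $\tilde N=N+p^2/n$. The strength condition gives $K\to\infty$ and $\tilde N/K^2\to0$. On $\G$ we have $\tilde\beta-\beta_0=\tilde T/\tilde D$, where
\begin{gather*}
\tilde T=n'\sum_j\omega_j\{u_j'\hat\gamma_j-\beta_0(\gamma_ju_j+Q_j)\}-\beta_0R,\qquad
\tilde D=D+n'\sum_j\omega_j(2\gamma_ju_j+Q_j)+R,\\
R=\frac{n'}n\sum_j\omega_j(r_j/s_j-\tau_j).
\end{gather*}
By Lemmas \ref{orth}--\ref{single}, the first term of $\tilde T$ is $\bar T+O_P(\epsilon\sqrt N)$, and the middle term of $\tilde D$ is $O_P(\sqrt N)$.

When $s_j\ge1/2$,
\[
r_j/s_j-\tau_j=(r_j-\tau_j)-\tau_j(s_j-1)+O\{(r_j-\tau_j)^2+(s_j-1)^2\},
\]
and the remainder has mean $O(1/n)$. The $s_j-1$ are independent, with mean $-1/n$ and variance $O(1/n)$. By the exposure version of Lemma \ref{good}, $r_j-\tau_j$ differs from $n^{-1}\sum_i(x_i^2-1)$ by a term of $L^1$ norm $O(|\gamma_j|n^{-1/2}+1/n)$. With $\psi=(n'/n)\sum_j\omega_j\asymp p$, we obtain
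\[
R=\frac\psi n\sum_i(x_i^2-1)+O_P\big(\sqrt{p/n}+p/n\big).
\]
The last error is $o_P(\tilde N^{1/2})$. Hence $\tilde D/D\toP1$ and $\tilde T=F+o_P(\tilde N^{1/2})$, where $F=\bar T-\beta_0\psi n^{-1}\sum_i(x_i^2-1)$.

Since $E(W_{ij}x_i^2)=2\gamma_j\tau_j$,
\[
\var F=\var\bar T+\frac{\beta_0^2}n\Big\{\psi^2(\mu_4-1)+4\psi\sum_jw_j\tau_j\Big\}\asymp\tilde N.
\]
Append the coordinate $x_i^2-1$ to each exposure row and a zero to each outcome row. By the eighth-moment bound, Lemma \ref{clt} applies to $F$ with $\tilde N$ in place of $N$. Thus $F/(\var F)^{1/2}\toD N(0,1)$.

As $\max_j\gamma_j^2\to0$, we have $\kappa\psi/D\to1$ and $\sum_jw_j\tau_j/D\to1$, so $\var F/(D^2\tilde V)\to1$. Finally, $\tilde V-V\asymp(p^2+pK)/(nK^2)=(p/n)N/K^2\asymp(p/n)V$. \qed

\section{Proof of Proposition \ref{eo}}

Let $\beta_0=1$, and let all SDs in the three studies have a common known value, which we rescale to one. Take $k$ weak SNPs with $\gamma_j=1$, and $\lfloor k^{1/4}\rfloor$ strong SNPs with equal effects whose squares sum to $2k$. Let $k\to\infty$. With probability tending to one, every strong SNP is selected at every $\lambda\le\sqrt{2\log p}$. Uniformly in this range, $\kappa_\lambda p_\lambda\ge k$ and $p_\lambda\le2k$ for large $k$, while $\max_j\gamma_j^2=O(k^{3/4})$. So (H3) and (H4) hold uniformly.

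Index the selected sets by the fraction $q$ of weak SNPs they contain. The threshold $0$ gives $q=1$. The starting threshold gives $q=o_P(k^{-1/2})$, because there $Eq\le2\Phi(1-\sqrt{2\log k})=k^{-1+o(1)}$. Write
\[
\hat D_q=k(2+q)+\sqrt k\,G_q,\qquad T_q(\beta_0)=\sqrt k\,H_q.
\]
The weak SNPs enter in an order independent of the two estimation samples. By Donsker's theorem, $(G_q,H_q)_{q\in[0,1]}$ converges weakly to a continuous centered Gaussian process with independent increments and
\[
\var G_q=8+6q,\qquad\var H_q=4+5q,\qquad\cov(G_q,H_q)=-4-4q.
\]
We use the same symbols for the limit. Uniformly in $q$, $\sqrt k(\hat\beta_q-1)=R_q+o_P(1)$, where $R_q=H_q/(2+q)$.

With $d=\hat D_q/k$ and $\beta$ bounded, the criterion satisfies
\[
k\hat V_q^0(\beta)=\{(1+\beta^2)d+(1+2\beta^2)q\}/d^2+O_P(k^{-3/4}).
\]
A Taylor expansion gives, uniformly in $q$ and in bounded $t$,
\begin{equation}\label{crit}
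\sqrt k\,\{k\hat V_q^0(1+t/\sqrt k)-1\}=\sqrt k\,\frac{q(1-q)}{(2+q)^2}+\ell_q(t)+o_P(1).
\end{equation}
Here $\ell_q(t)$ is linear in $(t,G_q)$ with coefficients continuous in $q$, and
\[
\ell_0(t)=t-G_0/2,\qquad\ell_1(t)=(10t-4G_1)/9.
\]
Comparison with $q=1$ shows that each proposal satisfies $q(1-q)=O_P(k^{-1/2})$. By asymptotic equicontinuity, $\ell_q$ and $R_q$ are then within $o_P(1)$ of their values at the nearer endpoint. Comparing again, with $q=1$ or with the starting set, shows that the first term on the right of (\ref{crit}) is $o_P(1)$ at each proposal. So in the limit the algorithm compares only the two endpoints.

Let $\Lambda_1=\ell_0(R_0)-\ell_1(R_0)$ and $\Lambda_2=\ell_0(R_0)-\ell_1(R_1)$. Both have nondegenerate normal limits, as computed below. Outside events of vanishing probability, the endpoint $1$ is proposed if and only if $\Lambda_1>0$, and it is then accepted if and only if $\Lambda_2>0$. Once it is accepted, $\Lambda_2>0$ rules out a move back to the endpoint $0$. At both endpoints $k\hat V^0\toP1$. The studentized estimator therefore converges in distribution to
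\[
R_0+(R_1-R_0)1\{\Lambda_1>0,\Lambda_2>0\}.
\]
The covariances above give
\[
\var\Lambda_1=\tfrac{97}{81},\quad\var\Lambda_2=\tfrac{811}{243},\quad\cov(R_1-R_0,\Lambda_1)=-\tfrac{16}{27},\quad\cov(R_1-R_0,\Lambda_2)=-\tfrac43.
\]
By Gaussian integration by parts, the mean of the limit is
\[
\frac1{2\sqrt{2\pi}}\sum_{i=1}^2\frac{\cov(R_1-R_0,\Lambda_i)}{(\var\Lambda_i)^{1/2}}\approx-0.254 .
\]
Both summands are negative, which proves the claim. \qed

\section{Proof of Theorem \ref{adapt}}

Condition on the selection study. By passing to subsequences, we may treat the sets $S(k)$ as nonrandom and the hypothesis on $\theta_*$ as an ordinary limit. The hypotheses imply Assumption \ref{A2}, so the event $\G$ for the full set of SNPs has probability tending to one. We work on this event.

Let $a=\epsilon+1/\theta_*$ and $h=(Ja\eta)^{1/2}$. Since $J\le C\eta^{-1}\log p$, both $Ja/h\to0$ and $h/\eta\to0$. Also $\eta\max_l\mathcal E_l=O_P(\eta\log J)=o_P(1)$.

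Each $S(k)$ is contained in some $S_l$ of size at most $(1+\eta)k$, and $K/\sqrt{K+m}$ is increasing in $K$. Hence $\max_l\theta_{S_l}\ge\theta_*/\sqrt2$. Let $\pi_l=V_{S_l}^{-1/2}\asymp\theta_{S_l}$, with $\pi_l=0$ if $D_{S_l}=0$, and let $\pi_*=\max_l\pi_l\asymp\theta_*$. Call $l$ strong if $\theta_{S_l}\ge c_0\theta_*$ and weak otherwise, where $c_0$ is a small constant chosen next.

Let $l$ be weak. By Lemma \ref{den}, except with probability $Ca/c_0$, the set $S_l$ satisfies $\sum_j\hat v_j\ge cm$ and $\hat D\le2D+c_0\theta_*\sqrt N$. If $\hat D>0$, these inequalities give
\[
\hat\pi_l\le\frac{\hat D}{(\hat D+\sum_j\hat v_j)^{1/2}}\le\frac{2D+c_0\theta_*\sqrt N}{(2D+cm)^{1/2}}\le Cc_0\theta_*,
\]
with $C$ not depending on $c_0$. Fix $c_0$ so small that both this bound and $\pi_l$ are at most $\pi_*/2$.

Let $l$ be strong. By Lemmas \ref{lin}, \ref{den} and \ref{apply}, each of $|T|/D$, $|\hat D/D-1|$, $|\hat A-A|/N$ and $|\hat B-B|/N$ has $L^1$ norm at most $Ca$ on $\G$. Hence $|\log(\hat\pi_l/\pi_l)|\le C_1h$ for a constant $C_1$, except with probability $Ca/h$. Since $Ja/h\to0$, these bounds and the bounds for weak indices hold simultaneously with probability tending to one.

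Let $l^\circ$ maximize $\log\pi_l+\eta\mathcal E_l$ over the strong indices. For all real $x$ and all $t>0$, we have $P(\mathcal E_l>x+t)\ge e^{-t}P(\mathcal E_l>x)$. Conditioning on the other exponentials and summing over $l$ shows that the maximum exceeds all other values by more than $2C_1h$ with probability at least $\exp(-2C_1h/\eta)\to1$. No weak index can be selected when $\eta\max_l\mathcal E_l+C_1h<\log2$. Therefore $P(\hat S=S_{l^\circ})\to1$.

The set $S_{l^\circ}$ is independent of the two estimation samples, and $\theta_{S_{l^\circ}}\ge c_0\theta_*\to\infty$. Corollary \ref{iff} gives consistency and asymptotic normality. Moreover, $V_{S_{l^\circ}}\le\exp(2\eta\max_l\mathcal E_l)\min_lV_{S_l}$.

Suppose finally that $\max_j\gamma_j^2\to0$, and put $v=n'/n$. Then $v_j/v\to1$ uniformly in $j$, and $\nu\sum_{j\in S}w_j^2=o(D_S)$ uniformly in $S$. So, uniformly over sets with $D_S>0$,
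\[
V_S=\{1+o(1)\}\Big\{\frac{1+\beta_0^2v}{D_S}+\frac{v(1+2\beta_0^2v)p_S}{D_S^2}+\beta_0^2\nu\Big\}.
\]
The expression in the last braces decreases in $D_S$. Enlarging $S(k)$ to a set $S_l$ of size at most $(1+\eta)k$ therefore multiplies it by at most $1+\eta$. Thus $\min_lV_{S_l}\le\{1+o(1)\}\min_kV_{S(k)}$, and the last claim follows. \qed

\end{document}
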